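\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\1{\mathbf 1}
\def\shl{\mathcal L}
\def\shu{\mathcal U}
\def\shr{\mathcal R}
\def\shg{\mathcal G}
\def\shm{\mathcal M}
\def\shh{\mathcal H}
\DeclareMathOperator{\Tr}{Tr}

\title{A sharp threshold for time-averaged non-degeneracy in zero-sum
stochastic differential games with feedback controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum stochastic differential games with Borel feedback controls,
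in the strong formulation of Ciccarella and Russo. The diffusion coefficient
$\sigma$ is uncontrolled, Lipschitz in space and measurable in time. We replace
its non-degeneracy by a lower bound of order $1/\Lambda(\tau)$ on the averages
of $\sigma\sigma^\top$ over time intervals of length $\tau$, where
$\Lambda\ge1$ is non-increasing and $\Lambda(\tau^2)\le C\Lambda(\tau)$.

If $\int_0^1 d\tau/(\tau\Lambda(\tau))=\infty$ and the coefficients have linear
growth, the state equation is strongly well-posed for all feedback controls.
Under Isaacs' condition, games with bounded data, continuous in the controls,
and a $C^2_b$ terminal cost then have a saddle point. This covers a scalar
Brownian motion acting on $\R^d$ and switched off most of the time.

If the integral converges and $d\ge2$, we construct such a game which has no
saddle point, although its drift and costs are smooth and its Bellman-Isaacs
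equation has a classical solution. For $\Lambda(\tau)=\log^\kappa(e/\tau)$ and
$d\ge2$, the positive results thus hold exactly when $\kappa\le1$. The same
threshold governs the existence of optimal controls in the Brownian filtration.
\end{abstract}

\section{Introduction and problem formulation}

This paper asks how degenerate the noise of a zero-sum stochastic differential
game (SDG) can be, if the game is to have a saddle point in feedback controls
and in the strong formulation. We use the setting of Ciccarella and Russo
\cite{CR}, with horizon $T=1$.

Let $U_1,U_2$ be compact subsets of a Euclidean space and let $W$ be an
$m$-dimensional Brownian motion. A \emph{feedback control} of Player $i$ is a
Borel map $z_i:[0,1]\times\R^d\to U_i$. The state equation is
\begin{equation}\label{state}
dy(s)=f\big(s,y(s),z_1(s,y(s)),z_2(s,y(s))\big)ds+\sigma(s,y(s))dW_s,
\quad y(t)=x.
\end{equation}
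Player 1 maximizes and Player 2 minimizes
\[
J(t,x;z_1,z_2)=\E\Big[\int_t^1 l\big(s,y(s),z_1(s,y(s)),z_2(s,y(s))\big)ds
+g(y(1))\Big].
\]

\begin{hyp}\label{H1}
The functions $f,\sigma$ are Borel and there is $K>0$ such that, for all
values of the arguments,
\[
|\sigma(s,x)-\sigma(s,x')|\le K|x-x'|,\qquad
|f(s,x,u_1,u_2)|+|\sigma(s,x)|\le K(1+|x|).
\]
\end{hyp}

\begin{dfn}
A couple $(z_1,z_2)$ is \emph{admissible} at $(t,x)$ if \eqref{state} has a
strong solution, that is, one adapted to the augmented filtration of $W$. An
admissible couple $(z_1^\star,z_2^\star)$ is a \emph{saddle point} at $(t,x)$ if
\[
J(t,x;z_1,z_2^\star)\le J(t,x;z_1^\star,z_2^\star)\le J(t,x;z_1^\star,z_2)
\]
whenever $(z_1,z_2^\star)$ and $(z_1^\star,z_2)$ are admissible.
\end{dfn}

Uniqueness in law will hold in all our games, so $J$ is unambiguous. We set
$a=\sigma\sigma^\top$, $\shl v=\partial_sv+\frac12\Tr[a\,\partial^2_{xx}v]$ and
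\[
H_{CV}(s,x,p,u_1,u_2)=\langle f(s,x,u_1,u_2),p\rangle+l(s,x,u_1,u_2).
\]
\emph{Isaacs' condition} says that
$\sup_{u_1}\inf_{u_2}H_{CV}=\inf_{u_2}\sup_{u_1}H_{CV}$. If $H(s,x,p)$ denotes
the common value, the Bellman-Isaacs (BI) equation is
\begin{equation}\label{BI}
\shl v+H(s,x,\partial_xv)=0,\qquad v(1,\cdot)=g.
\end{equation}

The verification theorem \cite[Theorem 3.23]{CR} turns a suitable solution of
\eqref{BI} into a saddle point. It assumes that \eqref{state} has a unique
strong solution for \emph{all} feedback controls \cite[Hypothesis 3.5]{CR}.
Apart from a one-dimensional example, that assumption is obtained in \cite{CR}
from non-degeneracy, $a\ge cI$, see Corollary 3.25 there. For general
degenerate $\sigma$, Remark 3.26 there restricts the players to Lipschitz
feedbacks.

A distinctive feature of \cite{CR} is that the coefficients need not be
continuous in time. The noise can then be degenerate at every instant and
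still act in all directions during every time interval. We quantify this as
follows.

\begin{dfn}
A \emph{gauge} is a non-increasing function $\Lambda:\,]0,\infty[\,\to[1,\infty[$,
constant on $[1,\infty[$, such that $\Lambda(\tau^2)\le C\Lambda(\tau)$ for
some $C$ and all $\tau$. We call $\sigma$ \emph{$\Lambda$-non-degenerate} if,
for some $c>0$,
\begin{equation}\label{ND}
Q^y_{s,r}:=\int_s^ra(q,y)\,dq\ \ge\ c\,\frac{r-s}{\Lambda(r-s)}\,I,
\qquad 0\le s<r\le1,\ y\in\R^d.
\end{equation}
\end{dfn}

For bounded $\Lambda$, this is ordinary non-degeneracy at almost every time.
Every unbounded gauge, however slowly it grows, allows $m=1$ and allows
$\sigma$ to vanish for most times, see Proposition \ref{example}.

\begin{hyp}\label{H2}
The functions $f,\sigma,l$ are bounded and Borel, $f$ and $l$ are continuous
in $(u_1,u_2)$, $g\in C^2_b(\R^d)$, and Isaacs' condition holds.
\end{hyp}

\begin{thm}\label{main}
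Let $\Lambda$ be a gauge and consider the condition
\begin{equation}\label{Osg}
\int_0^1\frac{d\tau}{\tau\Lambda(\tau)}=\infty.
\end{equation}
\begin{enumerate}
\item Assume \eqref{Osg} and Hypothesis \ref{H1}, and let $\sigma$ be
$\Lambda$-non-degenerate. Then \eqref{state} has a pathwise unique strong
solution for all $(t,x)$ and all feedback controls. If Hypothesis \ref{H2}
also holds, there is a couple which is a saddle point at every $(t,x)$.
\item Assume that \eqref{Osg} fails and $d\ge2$. There is a game which fulfills
Hypotheses \ref{H1} and \ref{H2}, has a $\Lambda$-non-degenerate $\sigma$
depending only on time, and has no saddle point at $(0,0)$. In this game
$f,l,g$ are $C^\infty$, the function $v\equiv0$ solves \eqref{BI}, and some
continuous couple of feedback controls is not admissible at $(0,0)$.
\end{enumerate}
\end{thm}

Non-degeneracy enters the proof of \cite[Corollary 3.25]{CR} only through
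well-posedness. By item 1, it can be replaced there by \eqref{ND} and
\eqref{Osg}. By item 2, no other gauge works when $d\ge2$. For
$\Lambda(\tau)=\log^\kappa(e/\tau)$, $\tau\le1$, the condition is $\kappa\le1$.
This sharpness concerns the classes defined by \eqref{ND}; we do not
characterize the individual coefficients $\sigma$ for which item 1 holds.

Three lines of earlier work are relevant.

The first concerns saddle points in feedback form. Friedman \cite{Fr} uses
classical solutions of a uniformly parabolic BI equation. Hamad\`ene and
Lepeltier \cite{HL} use backward equations and Girsanov's theorem in a weak
formulation. Neither method applies to our examples, where different controls
can produce mutually singular laws, see Remark \ref{singular}.

The second concerns strong solutions with irregular drift. Item 1 extends the
theorem of Zvonkin \cite{Zv} and Veretennikov \cite{Ve}, which corresponds to
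bounded $\Lambda$. Degenerate versions are known when $\sigma$ degenerates on a
Lebesgue null set, see e.g. \cite{LT}, and for hypoelliptic systems whose drift
is H\"older continuous in the degenerate variables \cite{Ch,WZ}. The theory of
\cite{GG} extends to Gaussian noises whose conditional covariance obeys a
two-sided power bound (Remark 1.9 there). For a Wiener integral such a bound
forces ordinary non-degeneracy. We know of no earlier result covering all
bounded Borel drifts under \eqref{ND} with unbounded $\Lambda$.

The third concerns equations with additive noise, a unique law and no strong
solution. The work closest to item 2 is that of Hess-Childs and Rowan
\cite{HR}. They obtain this behavior for Brownian noise and unbounded drifts in
$L^\infty_tC^{-\rho}_x$. For bounded drifts, they prove non-uniqueness when the
driving path is H\"older continuous of order greater than $1/2$. Luo and Zhao
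\cite{LZ} give an example with drift in $L^\infty_tL^d_x$. These statements do
not cover our case, where the drift is bounded and the noise is a martingale.
We take from \cite{HR} the idea of separating two trajectories by random shear
flows, one scale after another, in a central limit regime. To reach
\eqref{Osg}, we need a version in which the scale $2^{-k}$ is crossed in a time
of order $1/\Lambda(2^{-k})$, with no further loss. We obtain it from a negative
moment of the distance, a standard Lyapunov function for two-point motions
\cite{BS}.

The proof of item 1 uses Zvonkin's transformation, maximal functions as in
\cite{CD,Zh}, and an Osgood argument as in \cite{WY}. The usual $L^2$ estimate
for the Hessian of the transformation $u$ is not available. The main new step
is Lemma \ref{fund}, which shows that the product $\partial_xu\,\sigma$ misses
one derivative in $L^2$ by no more than the factor $\sqrt\Lambda$.

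Section \ref{S2} contains the basic example, the solution of the parabolic PDE
and a chain rule. All these hold for every gauge. In Section \ref{S3} we prove
the fundamental lemma and Theorem \ref{main}. Section \ref{S4} treats
stochastic control.

\section{Preliminaries and stochastic calculus}\label{S2}

\subsection{Notations and the basic example}

The letters $c,C$ denote positive constants that may change from line to line.
Gradients are row vectors, matrices carry the Hilbert-Schmidt norm,
$e_1,\dots,e_d$ is the canonical basis, and $|A|$ is the Lebesgue measure of a
set $A$.

For a gauge $\Lambda$ we put $\Lambda_k=\Lambda(2^{-k})$. Then \eqref{Osg} means
$\sum_k1/\Lambda_k=\infty$. Since $\Lambda_{2k}\le C\Lambda_k$, there is
$\kappa\ge0$ with
\begin{equation}\label{slow}
\Lambda_{n+i}\le C(1+i)^\kappa\Lambda_n,\qquad n,i\ge0.
\end{equation}
Hence $\Lambda$ grows more slowly than any power of $1/\tau$, and
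$\int_0^q\Lambda(\tau)d\tau\le Cq\Lambda(q)$.

We will use the following known facts.
\begin{itemize}
\item Weak existence and pathwise uniqueness imply strong existence \cite{WY}.
Uniqueness in law and strong existence imply pathwise uniqueness \cite{Cherny}.
\item Call $u(s,x)$ \emph{regular} if $u,\partial_xu,\partial_{xx}^2u$ are bounded
and continuous, and $u$ is a primitive in $s$ of a bounded Borel function
$\partial_su$ which is continuous in $x$. It\^o's formula holds for regular
functions of It\^o processes \cite[Proposition 2.7]{CR1}.
\item The Hardy-Littlewood maximal operator $\shm$ is bounded on $L^2(\R^d)$,
and every $\phi\in C^1(\R^d)$ satisfies (see e.g. the appendix of \cite{CD})
\begin{equation}\label{max}
|\phi(x)-\phi(x')|\le C|x-x'|\big(\shm|\partial_x\phi|(x)+\shm|\partial_x\phi|(x')\big).
\end{equation}
\end{itemize}

In the next statement and in Theorem \ref{nostrong}, $\sigma$ is extended by
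zero after time $1$.

\begin{prop}\label{example}
Let $\Lambda$ be an unbounded gauge and $m=1$. There is a Borel function
$\sigma:[0,1]\to\{0,e_1,\dots,e_d\}$ with the following properties.
\begin{enumerate}
\item It is $\Lambda$-non-degenerate, and $|\{\sigma=0\}|\ge2/3$.
\item If \eqref{Osg} fails, there is a compact set $E\subset[0,1]$ with $|E|>0$ and
\begin{equation}\label{Dini}
\sum_{k\ge0}2^k\sup_{s\in E}\int_s^{s+2^{-k}}|\sigma(r)|^2dr<\infty.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
For $j\ge1$, let $n_j$ be the number of integers $k\ge0$ with $\Lambda_k<4^j$.
Writing $\{\cdot\}$ for the fractional part, set
\[
A_j=\big\{s\in\R:\{2^{n_j}s\}<4^{-j}\big\},\qquad
A'_j=A_j\setminus\bigcup_{i>j}A_i.
\]
The sets $A_j'$ are disjoint. On $[0,1]$, put $\sigma=e_i$ on $A'_j$ if
$j\equiv i$ modulo $d$, and $\sigma=0$ elsewhere. Then
$|\{\sigma\ne0\}|\le\sum_j4^{-j}=1/3$.

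1. Let $D$ be a dyadic interval of length $2^{-k}$, and let
$4^{j-1}\le\Lambda_k<4^j$. For $i\ge j$ we have $n_i>k$, so that
$|A_i\cap D|=4^{-i}|D|$ and $|A_i'\cap D|\ge\frac23 4^{-i}|D|$. Using
$i=j,\dots,j+d-1$, we get
\[
\int_Da(r)\,dr\ge\tfrac23\,4^{-d}\,\frac{|D|}{\Lambda_k}\,I.
\]
Every interval contains a dyadic one of at least a quarter of its length. With
\eqref{slow}, this gives \eqref{ND}.

2. Let $E$ be the set of $s\in[0,1]$ such that
$4^{-j}\le\{2^{n_j}s\}\le1-2^{-j-1}$ for all $j\ge1$. It is compact, and
$|E|\ge1-\frac13-\frac12$. For $s\in E$, the quantity
$2^k|A_j\cap[s,s+2^{-k}]|$ equals $4^{-j}$ if $k\le n_j$. It is at most
$2^{-j}$ if $n_j<k\le n_j+j$, and it vanishes for larger $k$. So the sum in
\eqref{Dini} is at most $\sum_j\big((n_j+1)4^{-j}+j2^{-j}\big)$. This is
finite, because
\[
\sum_jn_j4^{-j}=\sum_k\ \sum_{j:\,4^j>\Lambda_k}4^{-j}\le\frac43\sum_k\frac1{\Lambda_k}.
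\qedhere
\]
\end{proof}

\begin{rem}\label{singular}
For this $\sigma$ and a constant drift $b$, the solution satisfies
$\int_0^1\1_{\{\sigma=0\}}dy=|\{\sigma=0\}|\,b$. Distinct constant drifts
therefore give mutually singular laws.
\end{rem}

\subsection{Solution of the parabolic PDE}

Until the end of Section \ref{S31}, $\sigma$ is bounded, Borel, Lipschitz in
$x$ uniformly in $s$, and $\Lambda$-non-degenerate for an arbitrary gauge
$\Lambda$. We use the parametrix method, with the coefficient frozen at the
terminal point as in \cite{BP}.

Let $\Gamma(Q,\cdot)$ be the centered Gaussian density with covariance $Q$. For
$\delta\in[0,1]$ and $s<r$, set
\begin{align*}
P^\delta_{s,r}(x,y)&=\Gamma(Q^y_{s,r}+\delta I,x-y),\\
R^\delta_{s,r}(x,y)&=\tfrac12\Tr\big[(a(s,x)-a(s,y))\,\partial^2_{xx}P^\delta_{s,r}(x,y)\big].
\end{align*}
Then $\shl P^\delta=R^\delta$ in the variables $(s,x)$.

Put $\tau=r-s+\delta$ and $\varepsilon=1/(2d+8)$. By \eqref{ND} and
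\eqref{slow}, the eigenvalues of $Q^y_{s,r}+\delta I$ lie in
$[c\tau^{1+\varepsilon},C\tau]$. Let $\gamma_\tau=\Gamma(C_1\tau I,\cdot)$,
with $C_1$ fixed and large. Differentiating the Gaussian density, we obtain for
$0\le k\le4$
\begin{equation}\label{ker}
\begin{split}
\Big(1+\frac{|x-y|}{\sqrt\tau}\Big)|\partial_x^kP^\delta_{s,r}(x,y)|
&\le C\tau^{-k/2-1/4}\gamma_\tau(x-y),\\
|R^\delta_{s,r}(x,y)|&\le C\tau^{-3/4}\gamma_\tau(x-y).
\end{split}
\end{equation}
For a bounded Borel function $\psi$ on $[0,1]\times\R^d$, define
\[
\shu^\delta\psi(s,x)=\int_s^1\!\!\int P^\delta_{s,r}(x,y)\psi(r,y)\,dy\,dr,
\]
and define $\shr^\delta\psi$ in the same way from $R^\delta$. We omit $\delta$
when it is zero. For $\delta>0$, the function $\shu^\delta\psi$ is regular and
\begin{equation}\label{Ldelta}
\shl\,\shu^\delta\psi=\shr^\delta\psi-\psi^\delta,\qquad
\psi^\delta(s,\cdot):=\Gamma(\delta I,\cdot)*\psi(s,\cdot).
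\end{equation}
Since $\partial_\delta P^\delta=\frac12\Delta_xP^\delta$, the $\delta$-derivatives
of $P^\delta$, $\partial_xP^\delta$ and $R^\delta$ are bounded by
$C\tau^{-7/4}\gamma_\tau$. Integrating in $(y,r,\delta)$ gives
\begin{equation}\label{conv}
|\shu^\delta\psi-\shu\psi|+|\partial_x\shu^\delta\psi-\partial_x\shu\psi|
+|\shr^\delta\psi-\shr\psi|\le C\delta^{1/4}\|\psi\|_\infty.
\end{equation}
In particular, $\shu\psi$ and $\partial_x\shu\psi$ are bounded and continuous,
and $\shr\psi$ is bounded and continuous in $x$. We write
$\|\psi\|_{(\lambda)}=\sup_{s,x}e^{\lambda s}|\psi(s,x)|$.

\begin{prop}\label{PDE}
Let $\Theta(s,x,p)$ be Borel and Lipschitz in $p$ with constant $L$, and let
$\Theta(\cdot,\cdot,0)$ be bounded. There is a unique bounded Borel $\psi$ such
that $w=\shu\psi$ satisfies
\begin{equation}\label{fix}
\psi=\shr\psi+\Theta(\cdot,\cdot,\partial_xw).
\end{equation}
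Moreover
$\|\partial_xw\|_{(\lambda)}\le C\lambda^{-1/4}\|\Theta(\cdot,\cdot,0)\|_{(\lambda)}$
for $\lambda\ge\lambda_0$, where $C$ and $\lambda_0$ depend only on $\sigma$ and $L$.
\end{prop}

\begin{proof}
By \eqref{ker},
$\|\shr\psi\|_{(\lambda)}+\|\partial_x\shu\psi\|_{(\lambda)}\le C\lambda^{-1/4}\|\psi\|_{(\lambda)}$.
For large $\lambda$, the right-hand side of \eqref{fix} is thus a contraction
with constant $1/2$. Its fixed point satisfies
$\|\psi\|_{(\lambda)}\le2\|\Theta(\cdot,\cdot,0)\|_{(\lambda)}$.
\end{proof}

\subsection{The chain rule and weak well-posedness}

\begin{thm}\label{chain}
Let $X_t=x$ and $dX_s=F_sds+\sigma(s,X_s)dW_s$, where $F$ is bounded and
progressively measurable.
\begin{enumerate}
\item For $s>t$, the law of $X_s$ has a density bounded by
$C(s-t)^{-1/4}\gamma_{s-t}(\cdot-x)$. The constant depends only on $\sigma$ and
on the bound on $F$.
\item For $\Theta$ and $w$ as in Proposition \ref{PDE},
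\[
w(s,X_s)=w(t,x)-\int_t^s\Theta\big(r,X_r,\partial_xw(r,X_r)\big)dr
+\int_t^s\partial_xw(r,X_r)\,dX_r.
\]
\end{enumerate}
\end{thm}

\begin{proof}
1. Let $\phi\ge0$ be bounded and continuous. Apply It\^o's formula to
$\int P^\delta_{q,r}(X_q,y)\phi(y)dy$ for $q\in[t,r]$. Taking expectations,
using \eqref{ker} and letting $\delta\to0$, we get
\[
\E\phi(X_r)\le C(r-t)^{-1/4}\gamma_{r-t}*\phi(x)
+C\int_t^r(r-q)^{-3/4}\,\E[\gamma_{r-q}*\phi(X_q)]\,dq.
\]
Replace $\phi$ by $\gamma_{s-r}*\phi$. The bounded function
$\mu(r)=\E[\gamma_{s-r}*\phi(X_r)]$, $t<r\le s$, then satisfies
\[
\mu(r)\le C(r-t)^{-1/4}\gamma_{s-t}*\phi(x)+C\int_t^r(r-q)^{-3/4}\mu(q)\,dq.
\]
Iterating this inequality gives
$\E\phi(X_s)=\mu(s)\le C(s-t)^{-1/4}\gamma_{s-t}*\phi(x)$.

2. Apply It\^o's formula to $\shu^\delta\psi$ and use \eqref{Ldelta}. We have
$\psi^\delta\to\psi$ boundedly and almost everywhere, so item 1 gives
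$\E\int_t^1|\psi^\delta-\psi|(r,X_r)dr\to0$. The other terms converge by
\eqref{conv}, and \eqref{fix} concludes the proof.
\end{proof}

\begin{cor}\label{weak}
For bounded Borel $b$, weak existence and uniqueness in law hold for
\begin{equation}\label{SDE}
dX_s=b(s,X_s)ds+\sigma(s,X_s)dW_s,\qquad X_t=x.
\end{equation}
\end{cor}

\begin{proof}
Let $b_n$ be mollifications of $b$ in space, and let $X^n$ be the corresponding
solutions. Their laws are tight. These laws and all their limit points obey the
density bound of Theorem \ref{chain}, with one constant. Also $b_n\to b$ in
$L^1$ of the finite measure $(s-t)^{-1/4}\gamma_{s-t}(y-x)\,dy\,ds$. In the
martingale problem we may therefore replace $b$ and all $b_n$, $n\ge n_0$, by
$b_{n_0}$, with an $L^1$ error that tends to $0$ as $n_0\to\infty$. Since
$b_{n_0}$ and $a$ are continuous in space, every limit point solves the
martingale problem for \eqref{SDE}.

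Now let $X$ be any solution and let $\phi$ be bounded and continuous on
$[0,1]\times\R^d$. Theorem \ref{chain} with $\Theta=\phi+\langle b,p\rangle$ gives
\[
\E\Big[\int_s^1\phi(r,X_r)dr\,\Big|\,\mathcal F_s\Big]=w(s,X_s),
\]
where $w$ is bounded, continuous and independent of the choice of $X$. By
induction, the same independence holds for the expectations of
$\int_{t<r_1<\dots<r_n<1}\prod_i\phi_i(r_i,X_{r_i})\,dr$. As paths are
continuous, these determine the finite-dimensional laws.
\end{proof}

\section{Application to game theory}\label{S3}

\subsection{The fundamental lemma}\label{S31}

We set $\shg\psi=(\partial_x\shu\psi)\,\sigma$, and we write $\|\cdot\|_2$ for the
norm of $L^2([0,1]\times\R^d)$.

\begin{lem}\label{fund}
Let $\psi$ be bounded, Borel and square integrable. There is a Borel function
$\Psi:[0,1]\times\R^d\to[0,\infty]$ with $\|\Psi\|_2\le C\|\psi\|_2$ such that,
for all $s$ and $x\ne x'$,
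\[
\frac{|\shg\psi(s,x)-\shg\psi(s,x')|}{|x-x'|\sqrt{\Lambda(|x-x'|)}}
\le C\|\psi\|_\infty+\Psi(s,x)+\Psi(s,x').
\]
\end{lem}

\begin{proof}
Set
\[
G(s,x)=\int_s^1\!\!\int\partial_xP_{s,r}(x,y)\,\sigma(s,y)\,\psi(r,y)\,dy\,dr.
\]
The difference $\shg\psi-G$ has the kernel
$\partial_xP_{s,r}(x,y)(\sigma(s,x)-\sigma(s,y))$. By \eqref{ker}, the
$x$-gradient of this kernel is bounded by $C(r-s)^{-3/4}\gamma_{r-s}(x-y)$. So
$\shg\psi-G$ is Lipschitz in $x$ with constant $C\|\psi\|_\infty$, and it
suffices to treat $G$.

We use a Littlewood-Paley decomposition in $x$. Fix a smooth function equal to
$1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$, and let $S_j$ be the Fourier
multiplier given by its value at $2^{-j}\xi$. Put $\Delta_0=S_0$ and, for
$j\ge1$, $\Delta_j=S_j-S_{j-1}$ and
$\tilde\Delta_j=\Delta_{j-1}+\Delta_j+\Delta_{j+1}$.

\medskip\noindent\emph{Step 1: frozen coefficients.}
For $z\in\R^d$, define the operator $T^z$ by
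\[
\widehat{T^z\psi}(s,\xi)=i\,\xi^\top\sigma(s,z)\,w_\xi(s),\qquad
w_\xi(s)=\int_s^1e^{-\xi^\top Q^z_{s,r}\xi/2}\,\hat\psi(r,\xi)\,dr.
\]
Let $|\xi|\ge1$. Splitting the integral at $\tau=|\xi|^{-2}$, we find
\[
\int_0^1e^{-c|\xi|^2\tau/\Lambda(\tau)}d\tau\le C|\xi|^{-2}\Lambda(|\xi|^{-2}).
\]
By \eqref{ND} and Young's inequality, the map $\hat\psi(\cdot,\xi)\mapsto w_\xi$
has at most this norm on $L^2([0,1])$. Moreover $w_\xi(1)=0$ and
$w_\xi'=\frac12|\xi^\top\sigma(s,z)|^2w_\xi-\hat\psi(s,\xi)$. Multiplying by
$2\bar w_\xi$, taking real parts and integrating, we get
\[
\int_0^1|\xi^\top\sigma(s,z)|^2|w_\xi|^2ds
\le2\int_0^1|\hat\psi|\,|w_\xi|\,ds
\le C\,\frac{\Lambda(|\xi|^{-2})}{|\xi|^2}\int_0^1|\hat\psi|^2ds.
\]
Since $\Lambda_{2j+2}\le C\Lambda_j$, Plancherel's identity yields
\begin{equation}\label{frozen}
\|\Delta_jT^z\|_{L^2\to L^2}\le C\,2^{-j}\sqrt{\Lambda_j},\qquad j\ge1,\ z\in\R^d.
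\end{equation}

\noindent\emph{Step 2: variable coefficients.}
Let $j\ge1$, and let $k_j^z(s,r,x-y)$ be the kernel of $\Delta_jT^z$. Then
\[
\Delta_jG(s,x)=\int_s^1\!\!\int k_j^y(s,r,x-y)\,\psi(r,y)\,dy\,dr.
\]
With $\tau=r-s$, we have $|Q^z_{s,r}|\le C\tau$ and
$|Q^z_{s,r}-Q^{z'}_{s,r}|\le C\tau|z-z'|$. In the Fourier integral defining
$k_j^z$, rescale $\xi$ by $2^j$ and integrate by parts $d+2$ times. To compare
$z$ with $z'$, interpolate linearly between the two values of $(\sigma,Q)$.
This gives
\[
|k_j^z(s,r,x)|\le K_j(\tau,x),\qquad
|(k_j^z-k_j^{z'})(s,r,x)|\le|z-z'|\,K_j(\tau,x),
\]
where
\[
K_j(\tau,x)=C\,2^j(1+4^j\tau)^{d+3}e^{-c4^j\tau/\Lambda(\tau)}\,
\frac{2^{jd}}{(1+2^j|x|)^{d+2}}.
\]
Put $K^*_j=(1+2^j|x|)K_j$. Splitting at $\tau=4^{-j}$ and using \eqref{slow},
\begin{equation}\label{Kstar}
\int_0^1\!\!\int K_j^*\,dx\,d\tau\le C\,2^{-j}\Lambda_{2j}^{d+4}\le C\,2^{-3j/4}.
\end{equation}

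Partition $\R^d$ into cubes $D$ of side $2^{-j/2}$, with centers $z_D$, and let
$x\in D$. We make three replacements in the formula for $\Delta_jG(s,x)$.
First we replace $k_j^y$ by $k_j^{z_D}$, noting that
$|y-z_D|\le C2^{-j/2}(1+2^j|x-y|)$. The operator is now a Fourier multiplier in
$x$, so we can replace $\psi$ by $\tilde\Delta_j\psi$ without error. Finally we
discard the points $y$ outside the tripled cube $3D$, for which
$1\le2^{-j/2}2^j|x-y|$. Thus, on $[0,1]\times D$,
\begin{multline*}
\big|\Delta_jG-\Delta_jT^{z_D}(\1_{3D}\tilde\Delta_j\psi)\big|(s,x)\\
\le C\,2^{-j/2}\int_s^1\!\!\int K_j^*(r-s,x-y)
\big(|\psi|+|\tilde\Delta_j\psi|\big)(r,y)\,dy\,dr.
\end{multline*}
The right-hand side does not depend on $D$, and the cubes $3D$ have bounded
overlap. By \eqref{frozen}, \eqref{Kstar} and Young's inequality,
\[
\|\Delta_jG\|_2\le C\,2^{-j}\sqrt{\Lambda_j}\,\|\tilde\Delta_j\psi\|_2
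+C\,2^{-5j/4}\|\psi\|_2.
\]
Also $\|\Delta_0G\|_2\le C\|\psi\|_2$ by \eqref{ker}. Setting
$G_j=\Lambda_j^{-1/2}\Delta_jG$, we conclude that
\begin{equation}\label{square}
\sum_{j\ge0}4^j\|G_j\|_2^2\le C\|\psi\|_2^2.
\end{equation}

\noindent\emph{Step 3: the pointwise bound.}
By \eqref{square} and Plancherel's identity, $\tilde G=\sum_jG_j$ belongs to
$L^2([0,1];H^1(\R^d))$, and
\[
h:=|\partial_x\tilde G|+\sup_j\big(2^j|G_j|+|\partial_xG_j|\big)
\quad\text{satisfies}\quad\|h\|_2\le C\|\psi\|_2.
\]
We put $h(s,\cdot)=\infty$ for the null set of $s$ at which the series does not
converge in $H^1$. The Fourier supports give
\[
\sum_{j\le i}G_j=S_{i+1}(\tilde G-G_{i+1}-G_{i+2}).
\]
Hence the gradients of these partial sums are bounded by $C\shm h$. Since
$\Lambda_j$ is non-decreasing, summation by parts in
$S_nG=\sum_{j\le n}\sqrt{\Lambda_j}\,G_j$ yields
\[
|\partial_xS_nG|\le C\sqrt{\Lambda_n}\,\shm h.
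\]
The function $G(s,\cdot)$ is bounded and continuous, so $S_nG\to G$ pointwise.
By \eqref{slow},
\[
|G-S_nG|\le h\sum_{j>n}2^{-j}\sqrt{\Lambda_j}\le C\,2^{-n}\sqrt{\Lambda_n}\,h.
\]
Choose $n$ with $2^{-n-1}<|x-x'|\wedge1\le2^{-n}$, so that
$\Lambda_n\le\Lambda(|x-x'|)$. Applying \eqref{max} to $S_nG$, we obtain the
lemma with $\Psi=C(h+\shm\shm h)$.
\end{proof}

\subsection{Strong well-posedness and value of the game}

The next two theorems prove item 1 of Theorem \ref{main}.

\begin{thm}\label{strong}
Let $\sigma$ be as in Hypothesis \ref{H1} and $\Lambda$-non-degenerate, for a
gauge fulfilling \eqref{Osg}. Let $b$ be Borel with $|b(s,x)|\le K(1+|x|)$. Then
\eqref{SDE} has a pathwise unique strong solution for every $(t,x)$.
\end{thm}

\begin{proof}
Suppose first that $b$ and $\sigma$ are bounded. By Corollary \ref{weak}, it is
enough to prove pathwise uniqueness. Let $X,X'$ be two solutions driven by the
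same $W$, and put $Z=X-X'$.

\medskip\noindent\emph{Step 1: Zvonkin's transformation.}
Apply Proposition \ref{PDE} to $\Theta=e^{-\lambda s}b^i+\langle b,p\rangle$, for
$i=1,\dots,d$. We obtain a bounded $\R^d$-valued $\psi$. For a fixed large
$\lambda$, the function $u=e^{\lambda s}\shu\psi$ satisfies
$|\partial_xu|\le1/2$. By Theorem \ref{chain}, $Y_s=X_s+u(s,X_s)$ solves
\begin{equation}\label{Y}
dY_s=\lambda u(s,X_s)\,ds+\big(\sigma+e^{\lambda s}\shg\psi\big)(s,X_s)\,dW_s.
\end{equation}
Define $Y'$ likewise and put $V=|Y-Y'|^2$. Then $|Z|^2\le4V$.

\medskip\noindent\emph{Step 2: the fundamental lemma along the paths.}
The density of $X_s$ is not bounded as $s\downarrow t$, so we localize $\psi$.
Fix $N\ge1$ and $\eta=\frac12-\frac1{4d}$, and let
\[
\theta=1\wedge\inf\big\{s>t:\ |X_s-x|\vee|X'_s-x|>N(s-t)^\eta\big\}.
\]
The paths are $\eta$-H\"older, so $\P(\theta=1)\to1$ as $N\to\infty$. Constants
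may now depend on $N$. For $j\ge0$, let
$I_j=\,]t+2^{-j-1},t+2^{-j}]\cap[0,1]$, and let $B_j$ be the closed ball with
center $x$ and radius $N2^{-j\eta}$. Both $X_s$ and $X'_s$ lie in $B_j$ when
$s\in I_j$ and $s\le\theta$. Put
\[
\psi_j=\psi\,\1_{[t,\,t+2^{1-j}]\times2B_j},
\]
where $2B_j$ is the concentric ball of double radius.

Let $\Psi_j$ be given by Lemma \ref{fund} for $\psi_j$. Then
$\|\Psi_j\|_2^2\le C2^{-j-jd\eta}$. For $s\in I_j$, the densities of $X_s$ and
$X_s'$ are at most $C2^{jd/2+j/4}$. Therefore
\[
\E\int_{I_j}\big(\Psi_j(s,X_s)^2+\Psi_j(s,X'_s)^2\big)ds\le C\,2^{-j/2}.
\]
Next let $(s,x')\in I_j\times B_j$ and $r>s$. The function $\psi-\psi_j$
vanishes at $(r,y)$ unless $r-s\ge2^{-j}$ or $|y-x'|\ge2^{-j/2}$. By
\eqref{ker} and Chebyshev's inequality,
\[
|\partial^2_{xx}\shu(\psi-\psi_j)(s,x')|
\le C\int_0^1\tau^{-5/4}(1\wedge2^j\tau)\,d\tau\le C\,2^{j/4}.
\]
So $\shg(\psi-\psi_j)(s,\cdot)$ is Lipschitz on $B_j$ with constant $C2^{j/4}$.

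For $s\in I_j$, set $\alpha_s=C2^{j/4}+\Psi_j(s,X_s)+\Psi_j(s,X_s')$, with
$C\ge1$ large. We have shown that $\E\int_t^1\alpha_s^2ds<\infty$ and that
\begin{equation}\label{alpha}
|\shg\psi(s,X_s)-\shg\psi(s,X'_s)|^2\le\alpha_s^2\,|Z_s|^2\Lambda(|Z_s|),
\qquad t<s\le\theta,
\end{equation}
where the right-hand side is read as $0$ if $Z_s=0$.

\medskip\noindent\emph{Step 3: the Osgood argument.}
The function $\varrho(q)=\int_0^q\Lambda(\tau)d\tau$ is increasing and concave,
and $\varrho(q)\ge q\Lambda(q)\ge q$. Hence
$|Z|^2\Lambda(|Z|)\le\varrho(|Z|^2)\le4\varrho(V)$. By \eqref{Y} and
\eqref{alpha}, the drift of $V$ is at most $C\alpha_s^2\varrho(V_s)$ up to time
$\theta$. The function
\[
\Phi_n(q)=\int_{1/n}^{q+1/n}\frac{dq'}{\varrho(q')}
\]
is concave, non-negative and satisfies $0\le\Phi_n'\varrho\le1$. The
It\^o-Tanaka formula and Fatou's lemma give
\[
\E\,\Phi_n(V_{s\wedge\theta})\le C\,\E\int_t^1\alpha_r^2\,dr\qquad\text{for all }n.
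\]
Since $\varrho(q)\le Cq\Lambda(q)$, condition \eqref{Osg} implies
$\Phi_n(q)\to\infty$ for every $q>0$. Thus $V_{s\wedge\theta}=0$ a.s. Letting
$N\to\infty$, we get $X=X'$.

\medskip\noindent\emph{Step 4: linear growth.}
The argument also shows that two processes which solve \eqref{SDE} up to a
stopping time agree up to that time. Indeed, continue them afterwards by the
equation without drift, so that Theorem \ref{chain} applies, and take the
minimum of $\theta$ and that time.

In the general case, compose $b$ and $\sigma$ with the projection onto the ball
of radius $n$. This makes them bounded and preserves \eqref{ND} and the
Lipschitz constant. We obtain a unique strong solution up to the exit time of
every ball, and linear growth excludes explosion.
\end{proof}

\begin{thm}\label{saddle}
Assume Hypotheses \ref{H1} and \ref{H2}, and let $\sigma$ be
$\Lambda$-non-degenerate for a gauge fulfilling \eqref{Osg}. There is a couple
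$(z_1^\star,z_2^\star)$ which is a saddle point at every $(t,x)$. The value
$v(t,x)=J(t,x;z_1^\star,z_2^\star)$ and its gradient $\partial_xv$ are bounded
and continuous.
\end{thm}

\begin{proof}
By Theorem \ref{strong}, all couples are admissible. The function $H$ is Borel,
Lipschitz in $p$, and bounded at $p=0$. Let $w=\shu\psi$ be given by
Proposition \ref{PDE} for
\[
\Theta(s,x,p)=\shl g(s,x)+H(s,x,\partial_xg(x)+p),
\]
and put $v=g+w$. Then $v(1,\cdot)=g$. Theorem \ref{chain} and It\^o's formula
for $g$ give, for every couple,
\begin{equation}\label{ident}
J(t,x;z_1,z_2)=v(t,x)+\E\int_t^1
\big[H_{CV}(\cdot,\partial_xv,z_1,z_2)-H(\cdot,\partial_xv)\big](s,y(s))\,ds.
\end{equation}
We finish as in \cite{CR}. By \cite[Proposition 3.19]{CR}, continuity in the
controls and Isaacs' condition provide Borel maps $\bar z_i(s,x,p)\in U_i$ with
\[
H_{CV}(s,x,p,u_1,\bar z_2(s,x,p))\le H(s,x,p)\le H_{CV}(s,x,p,\bar z_1(s,x,p),u_2)
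\]
for all $u_1,u_2$. Put $z_i^\star(s,x)=\bar z_i(s,x,\partial_xv(s,x))$. Then
\eqref{ident} gives
$J(t,x;z_1,z_2^\star)\le v(t,x)\le J(t,x;z_1^\star,z_2)$ for all $z_1,z_2$.
\end{proof}

\begin{rem}
The construction of $v$ does not use \eqref{Osg}. If $f$ and $l$ are continuous
in $(x,u_1,u_2)$, then $\psi$ is continuous in $x$. The regular functions
$v^\delta=g+\shu^\delta\psi$ converge uniformly to $v$, together with their
gradients. For every $s$, we have $\shl v^\delta\to-H(s,x,\partial_xv)$ locally
uniformly in $x$, with a uniform bound. So, for every gauge, $v$ is a
quasi-strong solution of \eqref{BI} fulfilling item 1 of
\cite[Hypothesis 3.13]{CR}.
\end{rem}

\subsection{A game without saddle point}

We first construct a drift for which pathwise uniqueness fails.

\begin{thm}\label{nostrong}
Let $d\ge2$. Let $\sigma$ be a bounded Borel function of time which fulfills
\eqref{Dini} for a compact set $E\subset[0,1]$ with $|E|>0$. There are
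$t_*\in[0,1[$ and a continuous divergence-free $b$ with $|b|\le1$ such that the
following holds.
\begin{enumerate}
\item The drift $b$ vanishes for $s\le t_*$. For every $\varepsilon>0$, it is
smooth with bounded derivatives on $\{s\ge t_*+\varepsilon\}$.
\item On some stochastic basis, \eqref{SDE} with $(t,x)=(0,0)$ has two solutions
$X,\tilde X$, driven by the same $W$, with $X_1\ne\tilde X_1$ a.s.
\item If $\sigma$ is also $\Lambda$-non-degenerate for some gauge, that equation
has no strong solution.
\end{enumerate}
\end{thm}

\begin{proof}
We write $B_s=\int_0^s\sigma(r)dW_r$ and $c_0=1/1000$.

\medskip\noindent\emph{Step 1: the time intervals.}
The function
\[
q(\tau)=\tau^{3/2}+\sup_{s\in E}\int_s^{s+\tau}|\sigma(r)|^2dr
\]
is continuous and strictly increasing. By \eqref{Dini},
$\int_0^1q(\tau)\tau^{-2}d\tau<\infty$. Define $\tau_k$ by $q(\tau_k)=4^{-k}/5$.
Then $2^k\tau_k\le2^{-k/3}$ and
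\[
\sum_{k\ge0}4^{-k}\1_{\{\tau\ge\tau_k\}}\le\tfrac43\min(1,5q(\tau)).
\]
Integrating against $\tau^{-2}d\tau$ gives $\sum_k4^{-k}/\tau_k<\infty$. Choose
$\beta_k\in\,]0,1]$ with $\beta_k\to0$ and
$\sum_k4^{-k}/(\beta_k^2\tau_k)<\infty$. Set
\[
\varepsilon_k=\beta_k2^k\tau_k,\qquad
N_k=\big\lceil2/(c_0\varepsilon_k^2)\big\rceil.
\]
Then $\varepsilon_k\to0$ and $\sum_kN_k\tau_k<\infty$. Fix $k_0$ so large that
$L:=\sum_{k\ge k_0}N_k\tau_k<|E|$ and that the error terms in Step 3 can be
absorbed.

Tile $]0,L]$ from right to left by $N_{k_0}$ intervals of length $\tau_{k_0}$,
then $N_{k_0+1}$ intervals of length $\tau_{k_0+1}$, and so on. For
$0<r\le L$, put
\[
\iota(r)=\min\{s:\ |E\cap[0,s]|=r\}.
\]
We have $\iota(r)\in E$, and $\iota(r')-\iota(r)\ge r'-r$ for $r'>r$. Translate
each interval so that its left endpoint $r$ moves to $\iota(r)$. The new
intervals lie in $[0,1]$, keep their order and have disjoint interiors. They
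accumulate only at $t_*=\iota(0+)$. Those of length $\tau_k$ form \emph{stage}
$k$. Let $s_k$ be the time at which stage $k$ begins, so that
$s_k\downarrow t_*$, and put $s_{k_0-1}=1$.

\medskip\noindent\emph{Step 2: a random drift.}
Fix $\chi\in C_c^\infty(]0,1[)$ with $0\le\chi\le1$ and $\int\chi=1/2$. To each
interval $I=[s_I,s_I+\tau_k]$ attach a uniform phase $\vartheta_I\in[0,2\pi[$
and a uniform unit vector $\nu_I$ of the plane spanned by $e_1,e_2$. All these
variables are independent of each other and of $W$. Let $\nu_I^\perp$ be the
rotation of $\nu_I$ by $\pi/2$ in that plane. Define
\[
b(s,x)=\beta_k\,\chi\Big(\frac{s-s_I}{\tau_k}\Big)
\sin\big(\vartheta_I+2^k\langle x,\nu_I^\perp\rangle\big)\,\nu_I,\qquad s\in I,
\]
and $b=0$ at all other times. Every realization is continuous,
divergence-free, bounded by $1$, and fulfills item 1.

The drifts $b_n=b\,\1_{\{s\ge s_n\}}$ are smooth and converge uniformly to $b$.
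Let $X^n$ and $\tilde X^n$ solve $dX_s=b_n(s,X_s)ds+dB_s$, starting at time $0$
from $0$ and $2^{-n}e_1$ respectively. Their difference $Z=\tilde X^n-X^n$ stays
in the plane, never vanishes, and is constant between the intervals. We claim
that
\begin{equation}\label{sep}
\sup_n\E\,|\tilde X^n_1-X^n_1|^{-1}<\infty,
\end{equation}
where the expectation is over both $b$ and $W$.

\medskip\noindent\emph{Step 3: one interval.}
Let $I$ belong to stage $k\le n$, and write $\nu=\nu_I$. Let $\shh$ be the
$\sigma$-field generated by $W$ up to time $s_I$ and by the variables attached
to earlier intervals. Denote by $\zeta$ and $\zeta'$ the values of $2^kZ$ at the
beginning and at the end of $I$.

On $I$ the drift is parallel to $\nu$. So $\langle Z,\nu^\perp\rangle$ and
$\langle X^n-B,\nu^\perp\rangle$ are constant there, and
$\zeta'=\zeta+h|\zeta|\nu$, where
\begin{align*}
h&=2\varepsilon_k\,|\zeta|^{-1}\sin\big(\tfrac12\langle\zeta,\nu^\perp\rangle\big)\,A,\\
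A&=\int_0^1\chi(r)\cos\big(\vartheta'+2^k\langle B_{s_I+r\tau_k}-B_{s_I},\nu^\perp\rangle\big)dr.
\end{align*}
Here
$\vartheta'=\vartheta_I+2^k\langle X^n_{s_I},\nu^\perp\rangle+\frac12\langle\zeta,\nu^\perp\rangle$.
Modulo $2\pi$, it is uniform and independent of $(\shh,\nu,W)$. Hence
$\E[A\,|\,\shh,\nu]=0$ and
\[
\E[A^2\,|\,\shh,\nu]=\frac12\int_0^1\!\!\int_0^1\chi(r)\chi(r')\,
e^{-4^k\mathsf v(r,r')/2}\,dr\,dr',
\]
where $\mathsf v(r,r')$ is the variance, for fixed $\nu$, of
$\langle B_{s_I+r\tau_k}-B_{s_I+r'\tau_k},\nu^\perp\rangle$. Since $s_I\in E$, we
have $4^k\mathsf v\le1/5$. Thus $\E[A^2\,|\,\shh,\nu]\in[\frac9{80},\frac18]$.

Let $\varphi$ be the angle from $\nu$ to $\zeta$, which is uniform given $\shh$.
We have obtained
\[
|h|\le\varepsilon_k/2,\qquad\E[h\,|\,\shh,\nu]=0,\qquad
\E[h^2\,|\,\shh,\nu]=\tfrac18\,\varepsilon_k^2\,\rho\,\sin^2\varphi,
\]
with a random factor $\rho\in[0,1]$. If $|\zeta|\le1$, then
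$\rho\ge\frac9{10}(2\sin\frac12)^2\ge\frac45$. Taylor's formula gives
\[
\frac{|\zeta|}{|\zeta'|}=(1+2h\cos\varphi+h^2)^{-1/2}
=1-h\cos\varphi+\frac{h^2}2(3\cos^2\varphi-1)+O(\varepsilon_k^3),
\]
with an absolute constant in the remainder. Therefore
\[
\E\Big[\frac{|\zeta|}{|\zeta'|}\,\Big|\,\shh\Big]
=1+\frac{\varepsilon_k^2}{16}\,
\E\big[3\rho\sin^2\varphi\cos^2\varphi-\rho\sin^2\varphi\,\big|\,\shh\big]
+O(\varepsilon_k^3).
\]
The last expectation is always at most $\frac38$. If $|\zeta|\le1$, it is at most
$\frac38-\frac25=-\frac1{40}$. For large $k_0$ we get, in both cases,
\begin{equation}\label{step}
\E\big[|\zeta'|^{-1}\,\big|\,\shh\big]
\le(1-c_0\varepsilon_k^2)\,|\zeta|^{-1}+\varepsilon_k^2.
\end{equation}

\noindent\emph{Step 4: all the stages.}
Put $m_k=\E\,|2^kZ_{s_k}|^{-1}$, so that $m_n=1$. We iterate \eqref{step} over the
$N_k$ intervals of stage $k$. Passing from the normalization $2^k$ to $2^{k-1}$
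costs a factor $2$, so
\[
m_{k-1}\le2\big(e^{-2}m_k+1/c_0\big)\le\tfrac12m_k+2/c_0,\qquad k_0\le k\le n.
\]
Hence $m_{k_0-1}\le4/c_0$, which proves \eqref{sep}.

\medskip\noindent\emph{Step 5: conclusion.}
By \eqref{sep}, Fubini's theorem and Fatou's lemma, we can fix a realization of
$b$ and a subsequence along which $\E\,|\tilde X^n_1-X^n_1|^{-1}$ is bounded.
The expectation is now over $W$ alone.

The paths of $X^n-B$ and $\tilde X^n-B$ are $1$-Lipschitz. Along a further
subsequence, $(X^n,\tilde X^n,W,B)$ therefore converges in law to some
$(X,\tilde X,W,B)$. The joint law of $(W,B)$ is unchanged. The increments of $W$
after any time remain independent of the past of the four processes. Since $b$
is continuous and $b_n\to b$ uniformly, both $X$ and $\tilde X$ solve
\eqref{SDE} from $(0,0)$. By lower semicontinuity,
$\E\,|\tilde X_1-X_1|^{-1}<\infty$, which proves item 2.

Under the assumption of item 3, uniqueness in law holds by Corollary
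\ref{weak}. A strong solution would then imply pathwise uniqueness
\cite{Cherny}, contradicting item 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, item 2]
Since \eqref{Osg} fails, $\Lambda$ is unbounded. Take $\sigma$ from Proposition
\ref{example}, and $b,b_n,s_n,t_*$ from Theorem \ref{nostrong} and its proof.

Choose smooth functions $\omega_n\ge0$ on $[0,1]$ which are positive exactly for
$|s-t_*|>1/n$. Scale them so that the $C^n$ norms of $\omega_n$ and $\omega_nb$
are at most $2^{-n}$. Then $\omega=\sum_n\omega_n$ is positive except at $t_*$,
and both $\omega$ and $\omega b$ are smooth with bounded derivatives.

Let $U_1=U_2$ be the closed unit ball of $\R^d$, and set
\[
f(s,x,u_1,u_2)=u_2,\qquad
l(s,x,u_1,u_2)=\omega(s)\langle u_1,u_2-b(s,x)\rangle,\qquad g=0.
\]
The function $H_{CV}$ is affine in each control, so Isaacs' condition follows
from the minimax theorem. Hypotheses \ref{H1} and \ref{H2} hold. Since
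$H(s,x,0)=\min_{u_2}\omega(s)|u_2-b(s,x)|=0$, the function $v\equiv0$ solves
\eqref{BI}. Admissibility depends only on $z_2$, and the continuous feedback
$z_2=b$ is not admissible at $(0,0)$.

Suppose that $(z_1^\star,z_2^\star)$ is a saddle point at $(0,0)$, with state $y$
and payoff $J^\star$. Player 2 may deviate to the smooth feedback $b_n$. This
gives $J^\star\le\|\omega\|_\infty(s_n-t_*)$ for every $n$, so $J^\star\le0$.
Player 1 may deviate to $(z_2^\star-b)/|z_2^\star-b|$, with $0/0=0$. This leaves
$y$ unchanged and gives
\[
\E\int_0^1\omega(s)\,|z_2^\star-b|(s,y(s))\,ds\le J^\star\le0.
\]
Hence $y$ is a strong solution of \eqref{SDE} with drift $b$, contradicting
Theorem \ref{nostrong}.
\end{proof}

\begin{rem}
\begin{enumerate}
\item The controls $z_1=0$ and $z_2=b_n$ show that the upper and lower values of
this game, taken over admissible couples, are both $0$. The solution of the BI
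equation is thus the value, but no saddle point achieves it.
\item The restriction $d\ge2$ is necessary. Let $d=1$, and let $b,\sigma$ be as
in Corollary \ref{weak}, with any gauge. Since $\sigma$ is Lipschitz, the
difference of two solutions has no local time at $0$ \cite{LG}. By Tanaka's
formula their maximum is again a solution, and uniqueness in law forces them to
coincide.
\end{enumerate}
\end{rem}

\section{The case of control theory}\label{S4}

We now consider one minimizing controller with a compact control set $U$. The
controls are $U$-valued processes $z$, progressively measurable for the
augmented filtration of $W$. The state equation and the cost are
\begin{gather*}
dy(s)=f(s,y(s),z(s))\,ds+\sigma(s,y(s))\,dW_s,\qquad y(t)=x,\\
J(t,x;z)=\E\Big[\int_t^1l(s,y(s),z(s))\,ds+g(y(1))\Big].
\end{gather*}

\begin{hyp}\label{H3}
Hypotheses \ref{H1} and \ref{H2} hold with $U_1$ a singleton and $U_2=U$.
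Moreover $f$ is Lipschitz in $x$, uniformly in the other variables.
\end{hyp}

Under this hypothesis the state equation is well-posed for every control. The
threshold nevertheless remains, because an optimal control may fail to exist.

\begin{thm}
Let $d\ge2$ and let $\Lambda$ be a gauge. The following are equivalent.
\begin{enumerate}
\item Condition \eqref{Osg} holds.
\item For every $m$, every problem which fulfills Hypothesis \ref{H3} and has a
$\Lambda$-non-degenerate $\sigma$ admits an optimal control at every $(t,x)$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume \eqref{Osg}, and take $v$ and $z_2^\star$ from Theorem \ref{saddle}.
Theorem \ref{chain} allows any bounded progressively measurable drift. So
\eqref{ident} also holds for control processes, and $J(t,x;z)\ge v(t,x)$. Let
$y^\star$ be the strong solution associated with $z_2^\star$. The control
$z(s)=z_2^\star(s,y^\star(s))$ attains this bound.

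Assume that \eqref{Osg} fails. Take $\sigma,b,b_n,\omega$ as in the proof of item
2 of Theorem \ref{main}. Let $U$ be the closed unit ball, and put
\[
f(s,x,u)=u,\qquad l(s,x,u)=\omega(s)^2|u-b(s,x)|^2,\qquad g=0.
\]
The costs of the controls generated by the feedbacks $b_n$ tend to $0$. An
optimal control at $(0,0)$ would therefore satisfy $z(s)=b(s,y(s))$ for almost
every $s$, almost surely. Its state would be a strong solution of \eqref{SDE},
contradicting Theorem \ref{nostrong}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} R.~F. Bass and E.~Perkins.
A new technique for proving uniqueness for martingale problems.
\emph{Ast\'erisque}, 327:47--53, 2009.

\bibitem{BS} P.~H. Baxendale and D.~W. Stroock.
Large deviations and stochastic flows of diffeomorphisms.
\emph{Probab. Theory Related Fields}, 80:169--215, 1988.

\bibitem{Ch} P.-E. Chaudru de Raynal.
Strong existence and uniqueness for degenerate SDE with H\"older drift.
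\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 53:259--286, 2017.

\bibitem{Cherny} A.~S. Cherny.
On the uniqueness in law and the pathwise uniqueness for stochastic
differential equations. \emph{Theory Probab. Appl.}, 46:406--419, 2002.

\bibitem{CR} C.~Ciccarella and F.~Russo.
Verification theorem related to a zero sum stochastic differential game, based
on a chain rule for non-smooth functions. arXiv:2407.06243. Statement numbers
refer to the version dated September 15th, 2025.

\bibitem{CR1} C.~Ciccarella and F.~Russo.
$C^{0,1}$-It\^o chain rules and generalized solutions of parabolic PDEs.
arXiv:2505.08813, 2025.

\bibitem{CD} G.~Crippa and C.~De Lellis.
Estimates and regularity results for the DiPerna-Lions flow.
\emph{J. Reine Angew. Math.}, 616:15--46, 2008.

\bibitem{Fr} A.~Friedman.
Stochastic differential games. \emph{J. Differential Equations}, 11:79--108, 1972.

\bibitem{GG} L.~Galeati and M.~Gerencs\'er.
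Solution theory of fractional SDEs in complete subcritical regimes.
arXiv:2207.03475.

\bibitem{HL} S.~Hamad\`ene and J.-P. Lepeltier.
Zero-sum stochastic differential games and backward equations.
\emph{Systems Control Lett.}, 24:259--263, 1995.

\bibitem{HR} E.~Hess-Childs and K.~Rowan.
Sharp pathwise nonuniqueness for additive SDEs. arXiv:2604.23883, 2026.

\bibitem{LG} J.-F. Le Gall.
Applications du temps local aux \'equations diff\'erentielles stochastiques
unidimensionnelles. In \emph{S\'eminaire de Probabilit\'es XVII}, Lecture Notes
in Math. 986, pages 15--31. Springer, 1983.

\bibitem{LT} H.~Lee and G.~Trutnau.
Pointwise well-posedness results for degenerate It\^o-SDEs with locally bounded
drifts. arXiv:2405.12048, 2024.

\bibitem{LZ} D.~Luo and G.~Zhao.
Strong solvability and its failure for critical SDEs. arXiv:2610.41128, 2026.

\bibitem{Ve} A.~Yu. Veretennikov.
Strong solutions and explicit formulas for solutions of stochastic integral
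equations. \emph{Mat. Sb.}, 111:434--452, 1980.

\bibitem{WZ} F.-Y. Wang and X.~Zhang.
Degenerate SDE with H\"older-Dini drift and non-Lipschitz noise coefficient.
arXiv:1504.04450, 2015.

\bibitem{WY} T.~Yamada and S.~Watanabe.
On the uniqueness of solutions of stochastic differential equations, I and II.
\emph{J. Math. Kyoto Univ.}, 11:155--167 and 553--563, 1971.

\bibitem{Zh} X.~Zhang.
Stochastic homeomorphism flows of SDEs with singular drifts and Sobolev
diffusion coefficients. \emph{Electron. J. Probab.}, 16:1096--1116, 2011.

\bibitem{Zv} A.~K. Zvonkin.
A transformation of the phase space of a diffusion process that removes the
drift. \emph{Mat. Sb.}, 93:129--149, 1974.

\end{thebibliography}
\end{document}
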